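# Natural Schwarz methods in a clamped elastic strip: high frequency convergence and the rationality of $C_p/C_s$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunet, Dolean and Gander showed that the Schwarz method with absorbing transmission conditions for the time-harmonic Navier equations converges on two half planes, apart from two Fourier modes, once the overlap exceeds a fraction of the wavelength. We determine when a frequency independent overlap suffices at high frequency in an infinite homogeneous isotropic strip with clamped walls, decomposed into two half strips. The answer depends on the arithmetic of the wave speeds. We exclude throughout a discrete set of threshold frequencies. If $C_p/C_s$ is rational, then for every fixed positive overlap the iteration converges at all sufficiently high frequencies. If $C_p/C_s$ is irrational, then for every fixed positive overlap it diverges on a sequence of frequency intervals tending to infinity. For almost every ratio and a suitable overlap, the upper limit of the error growth per iteration is at least $1+\sqrt2$. The results hold for all transmission operators, local or not, which respect the symmetries of the decomposition, have $L^2$ norm $O(\omega)$, and have imaginary part bounded below by a positive power of the frequency $\omega$.

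**Key words.** Domain decomposition, Schwarz methods, Navier equations, elastic waveguides, Diophantine approximation.

**AMS subject classifications.** 65N55, 65N12, 74J05

## 1. Introduction

Since the work of Després [5], Schwarz methods for wave problems have been built on absorbing transmission conditions. For the Helmholtz equation their convergence with overlap has been studied in depth, see the review by Gander and Zhang [7] and Gong et al. [8]. For Maxwell's equations, see Cen et al. [4]. The elastic case was taken up by Brunet, Dolean and Gander [1, 2], who considered two half planes. They found that Dirichlet transmission conditions lead to divergence in the range where shear waves propagate and pressure waves are evanescent. They then introduced Taylor transmission conditions, which at order zero are those of Lysmer and Kuhlemeyer [11]. Their main theorem gives convergence of all Fourier modes but two when the overlap exceeds a threshold $\delta^*$ proportional to $1/\omega$. Higher order conditions without overlap were developed by Mattesi, Darbas and Geuzaine [12].

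The theorem of [1] concerns the whole plane, while the experiment illustrating it has Dirichlet conditions at the top and bottom of the domain. For the Helmholtz equation such walls only select discrete Fourier modes. For Maxwell's equations in a waveguide, the iteration also decouples mode by mode, as shown by Dolean, Tonnoir and Tournier [6]. Clamped elastic walls convert pressure and shear waves into each other, and there is no such decoupling. We know of no convergence analysis for this situation.

We show that for two subdomains in an infinite clamped strip, an overlap threshold of order $1/\omega$ does not exist for most materials, and neither does a bounded one. Leaving aside a discrete set of frequencies, we prove the following dichotomy for the stationary iteration.

- If $C_p/C_s$ is rational, every fixed overlap $\delta>0$ gives convergence at all sufficiently high frequencies.
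- If $C_p/C_s$ is irrational, every fixed overlap $\delta>0$ gives divergence at arbitrarily high frequencies.

This holds for the zeroth order Taylor conditions, and for all bounded dissipative conditions in the class (2.3) below.

The reason is that an absorbing condition acts like a Dirichlet condition on the amplitude of a mode close to cut-off. When a shear and a pressure cut-off almost coincide, two such amplitudes are coupled. One combination can then propagate while the other is evanescent, and the divergence of the classical method found in [1, 2] reappears. For a rational ratio, cut-offs either coincide exactly or stay apart, and this cannot happen at high frequency. The interaction of cut-offs is well known in plate theory, see Mindlin [13] and, for clamped strips, Lanoy et al. [10]. For long wave equations near cut-off, see Kaplunov [9]. We derive an exact reduced system with estimates uniform in the frequency. The remaining propagating modes, whose number grows with $\omega$, are controlled by a flux argument in the spirit of [5].

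Section 2 defines the algorithm and its convergence factor. Section 3 describes the modes of the strip at high frequency. We prove the two halves of the dichotomy in Section 4 and give examples in Section 5.

## 2. The Schwarz algorithm in a clamped strip

We choose units in which the half width of the strip, the density and $C_s$ equal one, and set $\gamma:=C_s/C_p\in(0,1)$. For $\omega\ge1$, the displacement $u=(u_1,u_2)$ solves
$$
-(\Delta^e+\omega^2)u=f\ \text{ in }\Omega:=\mathbb R\times(-1,1),\qquad u=0\ \text{ at }y=\pm1, \tag{2.1}
$$
where $\Delta^eu=\Delta u+(\gamma^{-2}-1)\nabla(\nabla\cdot u)$. The traction on a cross section is
$$
Tu:=(\gamma^{-2}\nabla\cdot u-2\partial_yu_2,\ \partial_xu_2+\partial_yu_1).
$$
The problem splits into two parity classes. In the class labeled $\chi=0$, $u_1$ is odd and $u_2$ is even in $y$. In the class $\chi=\pi/2$ the parities are reversed.

Let $\Omega_-:=\Omega\cap\{x<\delta\}$, $\Omega_+:=\Omega\cap\{x>0\}$ and $\Sigma:=\operatorname{diag}(-1,1)$. The parallel Schwarz algorithm computes outgoing solutions $u^n_\pm$ of (2.1) in $\Omega_\pm$ such that
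$$
\begin{aligned}
(-T+S)u_+^n&=(-T+S)u_-^{n-1}&&\text{at }x=0,\\
(T+\Sigma S\Sigma)u_-^n&=(T+\Sigma S\Sigma)u_+^{n-1}&&\text{at }x=\delta.
\end{aligned}\tag{2.2}
$$
A family of operators $S=S(\omega)$ on $L^2(-1,1)^2$ is called *admissible* if it preserves the parity classes and
$$
\|S\|\le C_0\omega,\qquad \operatorname{Im}\langle Sg,g\rangle\ge c_0\omega^\theta\|g\|^2\quad\text{for all }g, \tag{2.3}
$$
with fixed $C_0,c_0>0$ and $\theta\in(0,1]$. We always assume this. The zeroth order Taylor condition of [1] is $S=\mathrm i\omega\operatorname{diag}(\gamma^{-1},1)$, which is admissible with $\theta=1$.

By a *solution* we mean from now on a solution of (2.1) with $f=0$, in the strip or a half strip, belonging to one parity class. We identify it with its Cauchy data $v=(u,Tu)|_{x=0}$. This is legitimate, because a solution with zero data can be extended by zero and then vanishes by analyticity. We use the norm and the energy flux form
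$$
\|v\|:=\|u\|_{L^2}+\omega^{-1}\|Tu\|_{L^2},\qquad
J(v,\tilde v):=\frac{\mathrm i}2\int_{-1}^1\big(Tu\cdot\overline{\tilde u}-u\cdot\overline{T\tilde u}\big)\,dy ,
$$
and write $J(v):=J(v,v)=-\operatorname{Im}\langle Tu,u\rangle$. We have $|J(v,\tilde v)|\le\omega\|v\|\|\tilde v\|$. By Green's formula, the flux form of two solutions is the same on every cross section.

A *mode* with wave number $\xi$ is a nonzero solution $e^{\mathrm i\xi x}p(x,y)$ with $p$ polynomial in $x$. Two modes are $J$-orthogonal unless their wave numbers are complex conjugates. A mode is *propagating* if $\xi$ is real and $p$ does not depend on $x$. We call $\omega$ *regular* if every propagating mode has nonzero flux. The propagating modes of one class with a given wave number are then all right-going, $J>0$, or all left-going, $J<0$.

A frequency can only fail to be regular where a dispersion curve has a horizontal tangent or where two curves cross. These curves are analytic, and only bounded parts of finitely many lie below a given frequency. The irregular frequencies therefore form a discrete set.

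A solution in $x>0$ is *outgoing* if it is the sum of right-going modes and an $H^1$ function. For regular $\omega$ we use two standard results on waveguides, see [15, Chapters 3 and 5] and [14].

- **(W1)** The variational problem in the half strip, with prescribed traction, exponentially decaying source and this radiation condition, is Fredholm of index zero.
- **(W2)** If no wave number has imaginary part $\eta>0$, the $H^1$ part of an outgoing solution is a finite sum of modes with $0<\operatorname{Im}\xi<\eta$ and a remainder $r$ with $e^{\eta x}r\in H^1$. These terms depend continuously on the solution.

**Lemma 2.1 (Subdomain problems).** *Let $\omega$ be regular. For every $g\in L^2(-1,1)^2$ in a parity class there is a unique outgoing solution in $x>0$ with $(-T+S)u=g$ at $x=0$. Its Cauchy data satisfy*
$$
\|v\|\le C\omega^{-\theta}\|g\|,\qquad 0\le J(v)\le C\omega^{-\theta}\|g\|^2 .
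$$

*Proof.* Letting $x\to\infty$ shows that $J(v)$ is the sum of the fluxes of the propagating modes in $v$. Hence
$$
0\le J(v)=-\operatorname{Im}\langle Su,u\rangle+\operatorname{Im}\langle g,u\rangle .
$$
This gives $c_0\omega^\theta\|u\|\le\|g\|$, and with $Tu=Su-g$ both estimates and uniqueness follow. The boundary term containing $S$ is a compact perturbation of the traction problem, so existence follows from (W1). ∎

Let $\mathcal O_+$ be the Banach space of Cauchy data obtained in Lemma 2.1. The reflection $(Ru)(x,y):=\Sigma u(-x,y)$ preserves the norm and reverses the flux, and $\mathcal O_-:=R\mathcal O_+$ describes the outgoing solutions in $x<0$. For any Cauchy data $v$ in $L^2\times L^2$, let $\Pi v\in\mathcal O_+$ have the same value of $(-T+S)u$ as $v$. The difference satisfies $Tu=Su$, so (2.3) gives
$$
J(v-\Pi v)\le-c\,\omega^\theta\|v-\Pi v\|^2. \tag{2.4}
$$
Let $(Eu)(x,y):=u(x+\delta,y)$. The algorithm is symmetric under reflection about $x=\delta/2$. Two iterations thus multiply the error in $\Omega_-$ by $K^2$, where
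$$
K:=RE\Pi:\mathcal O_-\to\mathcal O_- .
$$
This operator is compact by elliptic regularity near $x=\delta$. The *convergence factor* $\rho(\omega,\delta)$ is its spectral radius, maximized over the two classes. If $\rho<1$, the algorithm converges geometrically. If $\rho>1$, there is an initial error which grows like $\rho^n$.

## 3. Modes of the strip at high frequency

Every solution can be written with the potentials $\varphi:=-\nabla\cdot u/(\gamma^2\omega)$ and $\psi:=(\partial_xu_2-\partial_yu_1)/\omega$ as
$$
\omega u=(\varphi_x+\psi_y,\ \varphi_y-\psi_x),\qquad Tu=\omega(-\varphi,\psi)+2\partial_y(-u_2,u_1), \tag{3.1}
$$
where $(\Delta+\gamma^2\omega^2)\varphi=0$ and $(\Delta+\omega^2)\psi=0$. The last term in $Tu$ drops out of $J$ after an integration by parts, which leaves
$$
\frac2{\mathrm i}J(v,\tilde v)=\int_{-1}^1\big(\varphi_x\overline{\tilde\varphi}-\varphi\overline{\tilde\varphi_x}+\psi_x\overline{\tilde\psi}-\psi\overline{\tilde\psi_x}\big)dy+\Big[\psi\overline{\tilde\varphi}-\varphi\overline{\tilde\psi}\Big]_{-1}^1 . \tag{3.2}
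$$

Let $t:=\xi^2$, $a:=\sqrt{\omega^2-t}$ and $b:=\sqrt{\gamma^2\omega^2-t}$. For the dependence $e^{\mathrm i\xi x}$ and $ab\ne0$, the potentials $\psi$ and $\varphi$ are multiples of $\cos(ay+\chi)$ and $\sin(by+\chi)$. The wall conditions form a $2\times2$ system whose determinant is, up to sign,
$$
F(t):=ab\sin(a+\chi)\cos(b+\chi)+t\cos(a+\chi)\sin(b+\chi). \tag{3.3}
$$
The cut-off frequencies, where $F(0)=0$, are the shear cut-offs $\omega=m\pi/2$ and the pressure cut-offs $\gamma\omega=n\pi/2$. For $\chi=0$, $m$ is even and $n$ is odd. For $\chi=\pi/2$, $m$ is odd and $n$ is even. Cut-off frequencies are not regular. With $m,n$ corresponding to the nearest cut-offs of the class, we define the detunings
$$
\tau_1:=\omega^2-(m\pi/2)^2,\qquad \tau_2:=\gamma^2\omega^2-(n\pi/2)^2 .
$$
We need three cases (C$\nu$), $\nu=0,1,2$, in which $\eta\in[\log^2\omega,\,4\gamma^{-1}\log^2\omega]$ and $c_1>0$ is fixed.

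- **(C0)** $|\tau_1|,|\tau_2|\ge4\eta^2$.
- **(C1)** One of $|\tau_1|,|\tau_2|$ is at most $\eta^2/4$, and the other is at least $c_1\omega$.
- **(C2)** $|\tau_1|,|\tau_2|\le\eta^2/4$.

In this section one of these cases holds, $\omega$ is regular and sufficiently large, and $\delta\ge\delta_0>0$. Constants depend only on $\gamma,\delta_0,c_1$ and the constants in (2.3). The letter $\ell$ denotes a bound of the form $C(\log\omega)^C$, which may change from line to line.

### 3.1. Location of the wave numbers

**Lemma 3.1 (Wave numbers near the real axis).** *In case* (C$\nu$), *$F$ has exactly $\nu$ zeros in $|t|\le9\eta^2/4$, and they lie in $|t|<9\eta^2/16$. Every nonreal wave number with $|\operatorname{Im}\xi|\le\eta$ satisfies $|\xi|<3\eta/4$. For $|\operatorname{Im}\xi|=\eta$, problem (2.1) with $\partial_x$ replaced by $\mathrm i\xi$ is uniquely solvable in the parity class, and $\|u\|_{L^2}\le\omega^C\|f\|_{L^2}$.*

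*Proof.* Write $\xi=\xi_r+\mathrm i\xi_i$ with $|\xi_i|\le\eta$. We distinguish three ranges of $\xi_r$.

If $|\xi_r|\ge\omega+\eta/\gamma$, the real part of the sesquilinear form on the cross section is
$$
\|u'\|^2+(\xi_r^2-\xi_i^2-\omega^2)\|u\|^2+(\gamma^{-2}-1)\big(\|\mathrm i\xi_ru_1+u_2'\|^2-\xi_i^2\|u_1\|^2\big)\ge\|u'\|^2 .
$$
There is thus no wave number in this range, and $\|u\|\le\|f\|$.

Next let $\xi_0\le|\xi_r|\le\omega+\eta/\gamma$, with a constant $\xi_0$ to be chosen. Consider a solution of the homogeneous differential equations in $y$, without imposing the wall conditions. With norms taken on $(0,1)$, parity gives $\operatorname{Im}(\psi'\bar\psi)(1)=2\xi_r\xi_i\|\psi\|^2$, and likewise for $\varphi$. By (3.1),
$$
\omega\operatorname{Im}(u_1\bar\psi+u_2\bar\varphi)(1)=2\xi_i\Big(\xi_r(\|\varphi\|^2+\|\psi\|^2)-\operatorname{Im}(\varphi\bar\psi)(1)\Big). \tag{3.4}
$$
Every solution of $\psi''+a^2\psi=0$ satisfies
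$$
|\psi(1)|^2\le C(1+|\operatorname{Im}a|)\|\psi\|^2 .
$$
Indeed, rescaling an interval of length $(1+|\operatorname{Im}a|)^{-1}$ reduces this to $|\operatorname{Im}a|\le1$. It then follows from compactness for bounded $a$, and from the almost orthogonality of $e^{\pm\mathrm iay}$ for large $a$. The same inequality holds for $\varphi$ with $b$.

From $2(\operatorname{Im}b)^2=|b^2|-\operatorname{Re}b^2$ we get $|\operatorname{Im}b|\le|\xi_r|$. For $|\xi_r|\ge\omega/2$, the same identity for $a$ gives $(\operatorname{Im}a)^2\le C\omega\eta$. For $|\xi_r|\le\omega/2$ we have $|\operatorname{Im}a|=|\xi_r\xi_i/\operatorname{Re}a|\le2|\xi_r|\eta/\omega$. In both cases $|\operatorname{Im}a|\le C|\xi_r|\sqrt{\eta/\omega}$. For $\xi_0$ and $\omega$ large enough, it follows that $|\varphi(1)\psi(1)|\le|\xi_r|\|\varphi\|\|\psi\|$, and (3.4) yields
$$
|\xi_r\xi_i|\,(\|\varphi\|^2+\|\psi\|^2)\le\omega|u(1)|\,(|\varphi(1)|+|\psi(1)|).
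$$
This excludes nonreal wave numbers. Since $\|\varphi'\|\le C\omega\|\varphi\|$ and $\|\psi'\|\le C\omega\|\psi\|$, it also gives
$$
\|u\|\le\omega^C|u(1)|\qquad\text{for }|\xi_i|=\eta. \tag{3.5}
$$

Finally, if $|\xi_r|\le\xi_0$, then $|t|\le9\eta^2/4$. On this disk, $a-m\pi/2=(\tau_1-t)/(a+m\pi/2)$ has modulus at most $\pi/2+o(1)$, and similarly for $b$. Therefore
$$
|a\sin(a+\chi)|\ge c|\tau_1-t|,\qquad |b\cos(b+\chi)|\ge c|\tau_2-t|. \tag{3.6}
$$
On the annulus $9\eta^2/16\le|t|\le9\eta^2/4$, the first term of (3.3) thus has modulus at least $c\eta^4$, while the second is $O(\eta^2)$. Rouché's theorem gives the statement on the zeros. Moreover $|F|\ge1$ on the annulus, so (3.5) holds in this range by Cramer's rule.

It remains to treat a source $f$ in the last two ranges, for $|\xi_i|=\eta$. Choose $\operatorname{Im}a,\operatorname{Im}b\ge0$ and set $e_a:=\mathrm ie^{\mathrm ia|y|}/(2a)$. A particular solution is the convolution of $f$ with the fundamental solution
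$$
e_aI+\omega^{-2}\nabla\nabla^{T}(e_a-e_b),\qquad\nabla=(\mathrm i\xi,\partial_y)^T .
$$
This is a function bounded by $\omega^C$, since $1\le|a|,|b|\le3\omega$. We correct the wall values by a homogeneous solution and apply (3.5). ∎

We call a mode *slow* if $|\xi|<3\eta/4$, and denote by $X$ the span of the slow modes. The other propagating modes are called *fast*. By (W2) and Lemma 3.1, every $v\in\mathcal O_\pm$ splits as
$$
v=v_s+v_f+v_r
$$
into slow modes, fast modes and a remainder decaying like $e^{-\eta|x|}$. This splitting commutes with $R$ and $E$. Slow and fast modes are $J$-orthogonal. Evaluating the flux at infinity shows that a remainder is $J$-orthogonal to itself and to all slow and fast modes.

**Lemma 3.2 (The remainder).** *Let $v\in\mathcal O_-$, $v'\in\mathcal O_+$ and $d:=v-v'$. Then $\|Ev'_r\|\le\omega^{-3}\|d\|$. If $d=0$, then $v=0$.*

*Proof.* Let $U$ be the solution $v'_r$ in $x>0$ and the solution $v-v'_s-v'_f$ in $x<0$. Then $e^{\eta x}U$ is in $H^1$ on both sides, and its Cauchy data jump by $-d$.

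Given $G\in L^2(\Omega)^2$ in the parity class, we solve (2.1) with $f=e^{\eta x}G$ by a Fourier transform along $\operatorname{Im}\xi=-\eta$. By Lemma 3.1 and elliptic regularity, the solution $Z$ satisfies $\|e^{-\eta x}Z\|_{H^2}\le\omega^C\|G\|$. Green's formula on the two half strips gives
$$
\Big|\int_\Omega e^{\eta x}U\cdot\bar G\Big|=2|J(d,Z)|\le\omega^C\|d\|\|G\| .
$$
Hence $\|e^{\eta x}U\|_{L^2}\le\omega^C\|d\|$. The local elliptic estimate on $|x-\delta|<\delta_0/2$ now gives
$$
\|Ev'_r\|\le\omega^Ce^{-\eta\delta_0/2}\|d\|\le\omega^{-3}\|d\|,
$$
because $\eta\ge\log^2\omega$.

If $d=0$, then $U=0$, so $v=v'_s+v'_f$. The right side consists of right-going modes and of modes growing exponentially as $x\to-\infty$. It belongs to $\mathcal O_-$ only if it vanishes. ∎

### 3.2. A reduced system for the slow modes

**Lemma 3.3 (Reduced system).** *In case* (C$\nu$), *$\nu=1,2$, there is a linear bijection $h\mapsto W$ from $X$ onto the solutions $W:\mathbb R\to\mathbb C^\nu$ of an equation with real constant coefficients. For $\nu=1$ it is $W''+\hat\tau W=0$. For $\nu=2$ it is*
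$$
W''+\begin{pmatrix}\hat\tau_1&0\\0&\hat\tau_2\end{pmatrix}W=\kappa QW',\qquad Q:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}, \tag{3.7}
$$
*where $\hat\tau_j=\tau_j+o(1)$, $\kappa=2+o(1)$, and $\hat\tau_1\hat\tau_2$ has the sign of $\tau_1\tau_2$. The bijection commutes with translations, and $R$ corresponds to $W\mapsto\Sigma_\nu W(-x)$, with $\Sigma_1=\pm1$ and $\Sigma_2=\Sigma$.*

*With $|h|:=|W(0)|+|W'(0)|$ we have $|J(h)|\le C|h|^2$. If $\tilde h\in X$ has $\tilde W(0)=0$, then*
$$
\|\tilde h\|\le\frac\ell\omega|\tilde h|,\qquad
\Big|J(h,\tilde h)+\frac{\mathrm i}2W(0)\cdot\overline{\tilde W'(0)}\Big|\le\frac\ell\omega|h||\tilde h| . \tag{3.8}
$$

*Proof.* The operator $\mathsf t:=-\partial_x^2$ acts on exponential polynomials with wave numbers in $|\xi|<3\eta/4$. Any function holomorphic in $|t|\le9\eta^2/4$ can be applied to it.

Let $\nu=2$. On the disk, $a-m\pi/2$ and $b-n\pi/2$ are $O(\ell/\omega)$. For $h\in X$ let $V_1(x):=\psi(x,1)$ and $V_2(x):=\varphi(x,1)$. The Helmholtz equations and parity give
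$$
\psi=Y_1(y,\mathsf t)V_1,\quad\varphi=Y_2(y,\mathsf t)V_2,\qquad
Y_1:=\frac{\cos(ay+\chi)}{\cos(a+\chi)},\quad Y_2:=\frac{\sin(by+\chi)}{\sin(b+\chi)} .
$$
The wall conditions become
$$
A_1(\mathsf t)V_1=V_2',\qquad A_2(\mathsf t)V_2=-V_1', \tag{3.9}
$$
where $A_1:=a\tan(a-m\pi/2)$ and $A_2:=b\tan(b-n\pi/2)$ satisfy
$$
A_j(t)=\tfrac12(\tau_j-t)+O(\ell/\omega^2).
$$
Let $t_1,t_2$ be the zeros of $F$ in the disk. They are real or complex conjugates. We have $A_1A_2-t=(t-t_1)(t-t_2)H(t)$, where $H$ has no zero in the disk, is real on the real axis, and is positive at $t=9\eta^2/4$. Hence $t_1t_2$ has the sign of $A_1(0)A_2(0)$, which is that of $\tau_1\tau_2$.

Let $\hat A_j(t)=\alpha_j(\hat\tau_j-t)$ interpolate $A_j$ at $t_1,t_2$, in the Hermite sense if $t_1=t_2$. Its coefficients are real. By Cauchy's formula, the coefficients of such an interpolant are bounded by a constant times the supremum of the function on the disk. Thus $\alpha_j=\frac12+O(\ell/\omega^2)$ and $\hat\tau_j=\tau_j+O(\ell/\omega^2)$. Moreover
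$$
\hat A_1\hat A_2-t=\alpha_1\alpha_2(t-t_1)(t-t_2),
$$
so $\hat\tau_1\hat\tau_2=t_1t_2$. Both (3.9) and the same system with $\hat A_j$ in place of $A_j$ imply $(\mathsf t-t_1)(\mathsf t-t_2)V_j=0$. On such functions $A_j(\mathsf t)=\hat A_j(\mathsf t)$, so the two systems are equivalent. With $W_j:=\sqrt{2\alpha_j}\,V_j$ and $\kappa:=(\alpha_1\alpha_2)^{-1/2}$ we obtain (3.7). The reflection maps $(\psi,\varphi)$ to $(-\psi,\varphi)(-x,y)$, as claimed.

Let $Y_j^0(y)$ be the profiles for $a=m\pi/2$ and $b=n\pi/2$. They are real, have unit norm in $L^2(-1,1)$, and $\partial_y^k(Y_j-Y_j^0)=O(\ell\omega^{k-1})$. Replacing $Y_j$ by its interpolant in $t$ and using (3.7), we find at $x=0$
$$
\big|\partial_x^{j}\partial_y^k(\psi-Y_1^0W_1)\big|+\big|\partial_x^{j}\partial_y^k(\varphi-Y_2^0W_2)\big|\le\ell\omega^{k-1}|h|,\qquad j\le1,\ k\le2 . \tag{3.10}
$$
Inserting this into (3.2) gives both statements about $J$. If $\tilde W(0)=0$, then (3.1) and (3.10) show that $\omega\tilde u$, $\partial_y\tilde u$, $\omega\tilde\varphi$ and $\omega\tilde\psi$ are all $O(\ell|\tilde h|)$ at $x=0$. This proves the bound on $\|\tilde h\|$.

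Let $\nu=1$, with $\tau_1$ the small detuning, and set $W:=\psi(x,1)$. Then $\psi=Y_1(y,\mathsf t)W$. The condition $u_2(x,1)=0$ gives
$$
\varphi=Y_3(y,\mathsf t)W',\qquad Y_3:=\frac{\sin(by+\chi)}{b\cos(b+\chi)} .
$$
The condition $u_1(x,1)=0$ becomes $F(\mathsf t)W=0$. This is $W''+\hat\tau W=0$, where $\hat\tau$ is the only zero of $F$ in the disk and is therefore real. By (3.6), $|b\cos(b+\chi)|\ge c\omega$. Hence (3.10) holds with $(W_1,W_2)=(W,0)$, and we conclude as before. If $\tau_2$ is the small detuning, we exchange the roles of $\varphi$ and $\psi$. ∎

The next estimate explains why the transmission conditions act as Dirichlet conditions on $W$.

**Lemma 3.4 (Matching of the slow amplitudes).** *In cases* (C1) *and* (C2), *let $v\in\mathcal O_-$, $v'\in\mathcal O_+$, $d:=v-v'$, and let $W_d$ correspond to $d_s:=v_s-v'_s$. Then*
$$
|W_d(0)|\le\ell\big(\|d\|+\omega^{-1}|d_s|\big).
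$$

*Proof.* Take $\tilde h\in X$ with $\tilde W(0)=0$ and $\tilde W'(0)=W_d(0)$. By orthogonality and the first estimate in (3.8),
$$
|J(d_s,\tilde h)|=|J(d,\tilde h)|\le\ell\|d\||W_d(0)| .
$$
The second estimate in (3.8), with $h=d_s$, gives the result. ∎

## 4. Convergence and divergence of the Schwarz algorithm

### 4.1. Rational ratios of the wave speeds

**Theorem 4.1 (Convergence at high frequency).** *Let $\gamma\in(0,1)$, $\delta_0>0$, and let $S$ be admissible. There is $\omega_0$ such that $\rho(\omega,\delta)<1$ for all $\delta\ge\delta_0$ and all regular $\omega\ge\omega_0$, provided one of the following holds:*

1. *$|\omega^2-(m\pi/2)^2|\ge4\log^4\omega$ and $|\gamma^2\omega^2-(n\pi/2)^2|\ge4\log^4\omega$ for all integers $m,n$;*
2. *$\gamma$ is rational.*

*Proof.* Fix a parity class. If $|\tau_1|,|\tau_2|\ge4\log^4\omega$, we are in case (C0) with $\eta=\log^2\omega$. Otherwise $\gamma=n_0/m_0$ is rational, and $\omega$ is within $O(\ell/\omega)$ of a cut-off of the class. We then take $\eta=4\gamma^{-1}\log^2\omega$. All cut-offs are integer multiples of $\pi/(2n_0)$. If the nearby cut-off is of one kind only, we are therefore in case (C1). If it is both a shear and a pressure cut-off, we are in case (C2), with
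$$
\tau_2=\gamma^2\tau_1\ne0. \tag{4.1}
$$

Since $K$ is compact, it suffices to show that $Kv=zv$ with $|z|\ge1$ implies $v=0$. Let $v':=\Pi v$ and $d:=v-v'$, so that $v=z^{-1}REv'$. By orthogonality,
$$
J(d)=J(d_s)+J(v_f-v_f')+2\operatorname{Re}J(v_r,d). \tag{4.2}
$$
By Lemma 3.2, $\|v_r\|\le\omega^{-3}\|d\|$, so the last term is $O(\omega^{-2}\|d\|^2)$. Left-going and right-going modes are orthogonal, and hence
$$
J(v_f-v_f')=(1-|z|^{-2})J(v'_f)\ge0 .
$$
If all slow wave numbers are real, or if there are none, we get $J(d_s)\ge0$ in the same way.

Suppose now that some slow wave number is not real. We claim that the function $W$ of $v'_s$ solves $W'=-MW$, where for some $s\in(0,\ell]$
$$
\|M\|\le\ell,\qquad\|M+\Sigma_\nu M\Sigma_\nu\|\le Cs,\qquad |e^{-\delta M}w|_*\le e^{-cs\delta}|w|_* . \tag{4.3}
$$
Here $|\cdot|_*$ is a norm preserved by $\Sigma_\nu$ and uniformly equivalent to the Euclidean norm. For $\nu=1$ this holds with $M=s=\sqrt{-\hat\tau}$.

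For $\nu=2$, the squares of the slow wave numbers are the roots of
$$
\Phi(t):=(\hat\tau_1-t)(\hat\tau_2-t)-\kappa^2t .
$$
Their product is positive by (4.1) and Lemma 3.3. As they are not both positive, neither lies in $[0,\infty)$, and $\Phi>0$ there. If $|\tau_1|\le\frac12$ we would have $\Phi(1)<0$, and if $\tau_1>\frac12$ we would have $\Phi(\hat\tau_1)<0$. Thus $\tau_1<-\frac12$, and the numbers $p_j:=\sqrt{-\hat\tau_j}$ are positive with $p_2/p_1=\gamma+o(1)$. From $\Phi(p_1p_2)>0$ we get $p_1+p_2>\kappa$. Define
$$
s:=\sqrt{(p_1+p_2)^2-\kappa^2},\qquad P:=\operatorname{diag}(p_1,p_2),\qquad
M:=\frac{(sI-\kappa Q)P}{p_1+p_2},\qquad |w|_*^2:=\frac{Pw\cdot\bar w}{p_1+p_2}.
$$
Then $M+\kappa Q=P(sI+\kappa Q)/(p_1+p_2)$, so $(M+\kappa Q)M=P^2$. The solutions of $W'=-MW$ therefore solve (3.7). They satisfy
$$
\frac{d}{dx}|W|_*^2=-\frac{2s|PW|^2}{(p_1+p_2)^2}\le-2cs|W|_*^2 ,
$$
so they form the two-dimensional space of decaying solutions. Finally, $M+\Sigma M\Sigma=2sP/(p_1+p_2)$. This proves (4.3).

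With $w:=W(0)$, the relation $v_s=z^{-1}REv_s'$ gives
$$
W_d(0)=z^{-1}\Sigma_\nu e^{-\delta M}w-w,\qquad
W_d'(0)=\Sigma_\nu M\Sigma_\nu W_d(0)+(M+\Sigma_\nu M\Sigma_\nu)w .
$$
The first identity implies $|W_d(0)|_*\ge(1-e^{-cs\delta_0})|w|_*$. Since $s/(1-e^{-cs\delta_0})\le s+1/(c\delta_0)$, we obtain $s|w|\le\ell|W_d(0)|$. The second identity then gives $|d_s|\le\ell|W_d(0)|$. By Lemma 3.4, $|d_s|\le\ell\|d\|$ for large $\omega$, and so $|J(d_s)|\le\ell\|d\|^2$.

In all cases, (2.4) and (4.2) now give
$$
c\,\omega^\theta\|d\|^2\le-J(d)\le\ell\|d\|^2 .
$$
For large $\omega$ this forces $d=0$, and $v=0$ by Lemma 3.2. ∎

### 4.2. Irrational ratios of the wave speeds

Relation (4.1) ruled out detunings of opposite signs. We now compute the convergence factor when they occur. For $\tau=(\tau_1,\tau_2)$ with $\tau_1\tau_2<0$, the equation
$$
(\tau_1-t)(\tau_2-t)=4t \tag{4.4}
$$
has roots $k^2$ and $-\lambda^2$ with $k,\lambda>0$. Neither root equals $\tau_1$. Let $\rho_\infty(\tau,\delta)$ be the largest modulus of a root $z$ of
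$$
z^2-\frac{1+\mathrm iq}{1-\mathrm iq}\big(e^{-\lambda\delta}-e^{\mathrm ik\delta}\big)z-e^{(\mathrm ik-\lambda)\delta}=0,\qquad
q:=\frac{\lambda(\tau_1-k^2)}{k(\tau_1+\lambda^2)}\in\mathbb R\setminus\{0\}. \tag{4.5}
$$
This is the convergence factor of the classical Schwarz method for the limit of (3.7). It has the same form as the one found in [1, 2] for the intermediate Fourier modes in the plane.

**Lemma 4.2 (Limit of the convergence factor).** *Fix $\delta>0$. Let $\omega_j\to\infty$ be regular frequencies whose detunings in one parity class converge to $\tau$, with $\tau_1\tau_2<0$ and $\rho_\infty(\tau,\delta)>1$. Then $\rho(\omega_j,\delta)\to\rho_\infty(\tau,\delta)$.*

*Proof.* Take $\eta=\log^2\omega$. The other class is in case (C0), so its spectral radius is less than one by the proof of Theorem 4.1. The given class is in case (C2).

The slow part $X_+$ of $\mathcal O_+$ is spanned by one propagating and one decaying mode. After passing to subsequences, their wave numbers tend to $\pm k$ and $\mathrm i\lambda$, with a fixed sign. In the limit of (3.7), a mode has $W_2/W_1=(\tau_1-\xi^2)/(2\mathrm i\xi)$. The two values $f_1,f_2$ of this ratio satisfy $f_1/f_2=\pm\mathrm iq\ne1$. Hence $W(0)$ is a coordinate on $X_+$ and on $RX_+$, and $|h|\le C|W(0)|$ on both spaces. In these coordinates $RE$ converges to
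$$
N:=\Sigma\begin{pmatrix}1&1\\f_1&f_2\end{pmatrix}\begin{pmatrix}e^{\pm\mathrm ik\delta}&0\\0&e^{-\lambda\delta}\end{pmatrix}\begin{pmatrix}1&1\\f_1&f_2\end{pmatrix}^{-1}.
$$
Its characteristic equation is (4.5) or the complex conjugate of (4.5).

For $v\in\mathcal O_-$, let $w(v)$ be the value $W(0)$ of $v_s$, and set
$$
[v]:=|J(v_f)|^{1/2}+\omega\|v_r\|,\qquad \|v\|_\sharp:=|w(v)|+[v].
$$
For each fixed $\omega$, the norm $\|\cdot\|_\sharp$ is equivalent to $\|\cdot\|$. We will show that, uniformly in $v$,
$$
|w(Kv)-Nw(v)|\le o(1)\|v\|_\sharp,\qquad [Kv]\le[v]+o(1)\|v\|_\sharp . \tag{4.6}
$$

Let $h\in X_+$ have $W(0)=w(v)$, and put $e:=v_s-h+v_r$. Then
$$
v':=\Pi v=h+\Pi v_f+\Pi e .
$$
By (3.8), $\|e\|\le\ell\omega^{-1}\|v\|_\sharp$. Lemma 2.1, with $\|g\|\le C\omega\|e\|$, gives
$$
\|\Pi e\|\le\ell\omega^{-\theta}\|v\|_\sharp,\qquad J(\Pi e)\le\ell\omega^{-\theta}\|v\|_\sharp^2 . \tag{4.7}
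$$
The left-going modes $v_f$ are $J$-orthogonal to $\mathcal O_+$. Thus (2.4), applied to $v_f$, reads
$$
J(\Pi v_f)+c\,\omega^\theta\|v_f-\Pi v_f\|^2\le|J(v_f)| . \tag{4.8}
$$
Both terms on the left are nonnegative. The difference $d:=v-v'=(v_f-\Pi v_f)+(e-\Pi e)$ therefore satisfies
$$
\|d\|\le\ell\omega^{-\theta/2}\|v\|_\sharp .
$$
Let $w'$ be the value $W(0)$ of $v'_s$. Since $|d_s|\le C(|w(v)|+|w'|)$, Lemma 3.4 gives $|w'-w(v)|\le o(1)\|v\|_\sharp$. This proves the first estimate in (4.6).

The flux of the fast part of an element of $\mathcal O_+$ is at most its total flux. By (4.7) and (4.8),
$$
J(v'_f)^{1/2}\le J(\Pi v_f)^{1/2}+J(\Pi e)^{1/2}\le|J(v_f)|^{1/2}+o(1)\|v\|_\sharp .
$$
The operator $RE$ preserves $|J|$, and $\omega\|Ev'_r\|\le\omega^{-2}\|d\|$ by Lemma 3.2. This proves the second estimate in (4.6).

Since $|\det N|<1$, the matrix $N$ has one eigenvalue of modulus $\rho_\infty>1$ and one of modulus less than one. Let $\zeta_0,\zeta_1$ be the corresponding coordinates of $w(v)$ in an eigenbasis. Set $\mu_0(v):=|\zeta_0|$ and $\mu_1(v):=|\zeta_1|+[v]$. By (4.6), there are $\varepsilon_j\to0$ such that
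$$
|\mu_0(Kv)-\rho_\infty\mu_0(v)|\le\varepsilon_j(\mu_0+\mu_1)(v),\qquad
\mu_1(Kv)\le\mu_1(v)+\varepsilon_j(\mu_0+\mu_1)(v).
$$
In the norm $\mu_0+\mu_1$, the operator $K$ is bounded by $\rho_\infty+2\varepsilon_j$. For large $j$ it also maps the cone $\mu_1\le\mu_0$ into itself, and on this cone it multiplies $\mu_0$ by at least $\rho_\infty-2\varepsilon_j$. Its spectral radius thus lies within $2\varepsilon_j$ of $\rho_\infty$. ∎

**Theorem 4.3 (Divergence for every overlap).** *Let $\gamma\in(0,1)$ be irrational, let $\delta>0$, and let $S$ be admissible. There are $\rho_0>1$, $c>0$ and $\omega_j\to\infty$ such that*
$$
\rho(\omega,\delta)\ge\rho_0\qquad\text{for all regular }\omega\text{ with }|\omega-\omega_j|\le c/\omega_j .
$$
*Moreover, for almost every $\gamma\in(0,1)$, every $\delta>0$ and every admissible $S$,*
$$
\limsup_{\omega\to\infty,\ \omega\text{ regular}}\rho(\omega,\delta)\ge|\sin\delta|+\sqrt{1+\sin^2\delta}. \tag{4.9}
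$$

*Proof.* If $m$ and $n$ have opposite parity, the corresponding cut-offs belong to the same class, and near them
$$
\tau_2-\gamma^2\tau_1=D(m,n):=\tfrac{\pi^2}4(\gamma^2m^2-n^2).
$$
Suppose that $D(m_j,n_j)\to D_*$ along such pairs, with $m_j\to\infty$. We may assume that they all belong to one class. Every point $\tau$ on the line $\tau_2-\gamma^2\tau_1=D_*$ is then the limit of the detunings of
$$
\omega_j:=\big((m_j\pi/2)^2+\tau_1\big)^{1/2}. \tag{4.10}
$$

We first construct a suitable $D_*$. Let $k:=\pi/\delta$ and $D_0:=5+|k^2-4|$. The continued fraction convergents $n/m$ of $\gamma$ satisfy $0<|\gamma m-n|<1/m$ and $n\le m$, so $0<|D(m,n)|<5$. Two consecutive convergents have determinant $\pm1$, so at least one of them has $m$ and $n$ of opposite parity.

Multiplying such a pair by an odd integer $r$ preserves the parities and multiplies $D$ by $r^2$. The smallest odd $r$ with $r^2|D|\ge D_0$ is at least $3$, and so $r^2|D|\le9(r-2)^2|D|<9D_0$. A subsequence of these multiplied pairs gives a limit $D_*$ with $|D_*|>|k^2-4|$.

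The points of the line with $\tau_1\tau_2<0$ form the open segment between $(0,D_*)$ and $(-D_*/\gamma^2,0)$. At these end points, the function $(\tau_1-k^2)(\tau_2-k^2)-4k^2$ takes the values
$$
k^2(k^2-4-D_*)\qquad\text{and}\qquad k^2(k^2-4+D_*/\gamma^2),
$$
which have opposite signs. There is hence a point $\tau$ on the segment where the positive root of (4.4) is $k^2=\pi^2/\delta^2$.

At this point $e^{\mathrm ik\delta}=-1$. With $\beta:=e^{-\lambda\delta}$, the roots of (4.5) satisfy
$$
z_0z_1=\beta,\qquad z_0+z_1=(1+\beta)\frac{1+\mathrm iq}{1-\mathrm iq}\notin\mathbb R .
$$
If both had modulus at most one, then $(1-|z_0|)(1-|z_1|)\ge0$ would give
$$
|z_0|+|z_1|\le1+\beta=|z_0+z_1| .
$$
The roots would have the same argument and, their product being positive, would be real. This is a contradiction, so $\rho_\infty(\tau,\delta)>1$.

By continuity, $\rho_\infty>\rho_0>1$ on a compact neighborhood of $\tau$. With $\omega_j$ from (4.10), $c$ small and $j$ large, the detunings of all $\omega$ with $|\omega-\omega_j|\le c/\omega_j$ lie in this neighborhood. If infinitely many of these intervals contained a regular frequency with $\rho<\rho_0$, a subsequence with convergent detunings would contradict Lemma 4.2. Discarding finitely many $j$ proves the first statement.

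For (4.9) we use a lemma of Cassels [3]: if the lengths of a sequence of intervals tend to zero, then shrinking them about their centers by a fixed factor changes the set of points lying in infinitely many of them only by a null set. We apply it to the intervals $|\gamma-n/m|<m^{-2}$, with $0\le n\le m$ of opposite parity. Every irrational $\gamma\in(0,1)$ lies in infinitely many of them. For almost every $\gamma$ there are thus pairs of opposite parity with $0\ne D(m_j,n_j)\to0$, and we may assume that these values have the same sign. Taking odd multiples, we can reach any limit $D_*$ of that sign.

With one fixed choice of sign, $\tau=\pm(-\varepsilon,\varepsilon)$ is therefore a limit of detunings for every $\varepsilon>0$. The frequencies can be taken regular, because regular frequencies are dense. Equation (4.4) now gives $k^2=2+\sqrt{4+\varepsilon^2}$ and $k\lambda=\varepsilon$. As $\varepsilon\to0$ we obtain $k\to2$, $\lambda\to0$ and $q\to\pm1$. With $z=e^{\mathrm i\delta}\zeta$, equation (4.5) tends to
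$$
\zeta^2\mp2\zeta\sin\delta-1=0 .
$$
The larger modulus of its roots is the right side of (4.9). If $\sin\delta\ne0$, we conclude with Lemma 4.2. If $\sin\delta=0$, then (4.9) follows from the first statement. ∎

To compare with the threshold of [1], let $\delta^*_{\rm strip}(\omega)\in[0,\infty]$ be the infimum of the $\delta_0>0$ such that $\rho(\omega,\delta)<1$ for all $\delta\ge\delta_0$. Theorems 4.1 and 4.3 give at once the following result.

**Corollary 4.4 (Overlap threshold in the strip).** *Let $S$ be admissible, and let $\omega\to\infty$ through regular frequencies. If $C_p/C_s$ is rational, then $\delta^*_{\rm strip}(\omega)\to0$. If $C_p/C_s$ is irrational, then $\limsup\delta^*_{\rm strip}(\omega)=\infty$.*

## 5. Two examples

The two subdomain experiments of [1] use $C_p=2C_s$. In the infinite strip, this material has double cut-offs at $\omega=\pi,3\pi,5\pi,\dots$. They coincide exactly, and Theorem 4.1 gives convergence for every fixed overlap at all sufficiently high regular frequencies.

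Consider instead a Poisson solid, whose two Lamé constants are equal, so that $C_p=\sqrt3\,C_s$. The solutions
$$
(m,n)=(2,1),\ (7,4),\ (26,15),\ (97,56),\ \dots
$$
of Pell's equation $m^2-3n^2=1$ have opposite parity. Along regular frequencies with
$$
\omega^2=\tfrac{\pi^2}4\big(m^2-\tfrac14\big)+o(1),
$$
the detunings tend to $(-\pi^2/16,\pi^2/16)$. This gives $k\approx2.023$, $\lambda\approx0.305$ and $q\approx1.355$. Evaluating (4.5), we obtain from Lemma 4.2 the following limits, rounded to two decimals.

| overlap $\delta$ (strip width $2$) | $0.25$ | $0.5$ | $1$ | $\pi/k\approx1.55$ |
|---|---|---|---|---|
| $\lim\rho(\omega,\delta)$ | $1.23$ | $1.48$ | $1.86$ | $1.91$ |

These limits are the same for all admissible transmission conditions. Along this sequence the number of wavelengths in the overlap tends to infinity, and the larger overlaps in the table give the faster divergence.

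## 6. Conclusions

We analyzed the Schwarz method with admissible transmission conditions for the Navier equations on two halves of an infinite clamped strip. A fixed overlap gives convergence at all sufficiently high regular frequencies exactly when $C_p/C_s$ is rational. For irrational ratios, the overlap threshold of [1] has no bounded counterpart in the strip, and no choice of transmission operator within the class (2.3) changes this. At high frequency, divergence is confined to windows of width $O(\omega^{-1}\log^4\omega)$ around the cut-offs.

Our results concern the stationary iteration at the continuous level, and the frequency $\omega_0$ in Theorem 4.1 is not explicit. They do not cover Krylov acceleration, traction free walls, or transmission conditions with tangential derivatives. The analysis suggests that a condition which is robust in the frequency should treat the slow modes separately, since strong absorption turns into a Dirichlet condition for their amplitudes.

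## References

[1] R. Brunet, V. Dolean and M. J. Gander, *Natural domain decomposition algorithms for the solution of time-harmonic elastic waves*, SIAM J. Sci. Comput. 42 (2020), A3313–A3339; arXiv:1904.12158.

[2] R. Brunet, V. Dolean and M. J. Gander, *Can classical Schwarz methods for time-harmonic elastic waves converge?*, in Domain Decomposition Methods in Science and Engineering XXV, Springer, 2020, 425–432.

[3] J. W. S. Cassels, *Some metrical theorems in Diophantine approximation. I*, Proc. Cambridge Philos. Soc. 46 (1950), 209–218.

[4] L. Cen, S. Gong, E. A. Spence and Y. Yu, *Convergence of parallel overlapping domain decomposition methods with impedance boundary conditions for time-harmonic Maxwell equations in heterogeneous media*, arXiv:2606.04982, 2026.

[5] B. Després, *Méthodes de décomposition de domaine pour les problèmes de propagation d'ondes en régime harmonique*, PhD thesis, Université Paris IX, 1991.

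[6] V. Dolean, A. Tonnoir and P.-H. Tournier, *Modal analysis of a domain decomposition method for Maxwell's equations in a waveguide*, arXiv:2502.15548, 2025.

[7] M. J. Gander and H. Zhang, *Schwarz methods by domain truncation*, Acta Numer. 31 (2022), 1–134.

[8] S. Gong, M. J. Gander, I. G. Graham, D. Lafontaine and E. A. Spence, *Convergence of parallel overlapping domain decomposition methods for the Helmholtz equation*, Numer. Math. 152 (2022), 259–306.

[9] J. D. Kaplunov, *Long-wave vibrations of a thin-walled body with fixed faces*, Quart. J. Mech. Appl. Math. 48 (1995), 311–327.

[10] M. Lanoy, F. Lemoult, A. Eddi and C. Prada, *Dirac cones and chiral selection of elastic waves in a soft strip*, Proc. Natl. Acad. Sci. USA 117 (2020), 30186–30190.

[11] J. Lysmer and R. L. Kuhlemeyer, *Finite dynamic model for infinite media*, J. Eng. Mech. Div. ASCE 95 (1969), 859–877.

[12] V. Mattesi, M. Darbas and C. Geuzaine, *A quasi-optimal non-overlapping domain decomposition method for two-dimensional time-harmonic elastic wave problems*, J. Comput. Phys. 401 (2020), 109050.

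[13] R. D. Mindlin, *An Introduction to the Mathematical Theory of Vibrations of Elastic Plates*, World Scientific, 2006 (first published 1955).

[14] S. A. Nazarov, *The Mandelstam energy radiation conditions and the Umov–Poynting vector in elastic waveguides*, J. Math. Sci. 195 (2013), 676–729.

[15] S. A. Nazarov and B. A. Plamenevsky, *Elliptic Problems in Domains with Piecewise Smooth Boundaries*, de Gruyter, 1994.
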